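# A Short Minimax Proof of the Tightness of Quadratically Constrained Convex Reformulations for Semi-Continuous Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A decision variable is semi-continuous when it must either vanish or lie in a prescribed positive interval. Such variables describe minimum holdings in a portfolio and minimum outputs of power generators. With a convex quadratic cost, they lead to the problem

$$
\text{(P)}\qquad \min\{q(x):=x^TQx+c^Tx \mid (x,y)\in\mathcal F\},
$$

where $Q$ is a symmetric positive semidefinite $n\times n$ matrix, $c\in\mathbb R^n$, and

$$
\mathcal F=\{(x,y)\in\mathbb R^n\times\{0,1\}^n \mid Ax+By\le d,\ \alpha_iy_i\le x_i\le\beta_iy_i,\ i=1,\dots,n\},
$$

with $A,B\in\mathbb R^{m\times n}$, $d\in\mathbb R^m$ and $0<\alpha_i\le\beta_i$. Relaxing $y$ to $[0,1]^n$ often gives a weak bound, and the standard remedy is the perspective reformulation [6, 7].

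Zheng and Jiang [10] introduced an alternative, the quadratically constrained convex reformulation (QCCR). Their main theorem [10, Theorem 3] states that the best QCCR has a relaxation bound at least as large as that of the best perspective reformulation. They read the QCCR parameters off the ratios $x_i^*/y_i^*$ at a minimizer of the perspective relaxation, and then match the Karush–Kuhn–Tucker systems of a quadratically constrained program and a second-order cone program.

The closest earlier work, and the shortest argument we know, is that of Wu, Sun, Li and Zheng [9, Theorem 5], who use the same ratios and compare gradients. That comparison requires every $y_i^*$ to be positive. When $y_i^*=0$, the formulas of both papers set the corresponding parameters to zero, and Example 1 below shows that this choice can miss the perspective bound. Another route compares Shor's relaxation with the optimal perspective relaxation, as is done for related indicator models in [2, 3, 8]. To reach the theorem that way, one must also pass between the reformulations and the lifted problems by semidefinite duality.

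In this paper we prove the theorem without choosing the parameters from a minimizer. A single identity expresses the perspective objective as the maximum of a family of convex QCCR functions that is concave in its parameter. Interchanging the minimum and the maximum then completes the proof. The argument uses no gradients, optimality systems or conic programs, and $y_i=0$ needs no separate treatment. It assumes only that the continuous relaxation is feasible, whereas [10] assumes an interior point. We include the classical short proof of the interchange, so the argument is self-contained.

The ingredients have earlier sources. The formula $x^2/y=\max_t(2tx-t^2y)$ underlies the perspective cuts of Frangioni and Gentile [6]. The form of our parameters and the two completions of the square appear in [9]. Saddle-point descriptions of perspective relaxations are used in [1, 2], and [5] uses dual information to attain the perspective bound with a different reformulation. Our contribution is to select the QCCR parameters by minimax, which removes the verification of optimality.

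### 1.1. Structure of the paper

Section 2 recalls QCCR and the minimax lemma. Section 3 gives a short proof of the other result of [10], that the best QCCR is found by a semidefinite program (SDP). Section 4, which does not depend on Section 3, proves the main theorem and gives two examples. Section 5 concludes. Theorems are numbered as in [10].

**Notations:** We write $v(\cdot)$ for an optimal value, understood as an infimum or supremum, with $\inf\emptyset=+\infty$. A bar over the name of a problem denotes its continuous relaxation. We put $z=(x,y)$ and $0/0=0$. The matrix $\operatorname{diag}(a)$ has diagonal $a$, and $M\succeq0$ means that $M$ is positive semidefinite.

## 2. The QCCR family for problem (P)

Let $X$ be the polytope obtained from $\mathcal F$ by replacing $\{0,1\}^n$ with $[0,1]^n$. The following assumption is in force throughout.

**Assumption 1.** $X$ is nonempty.

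For $u=(\delta,\lambda,\mu)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^n_+$, define

$$
G_u(z)=\sum_{i=1}^n\big[\delta_i(y_i^2-y_i)+\lambda_i(x_i-x_iy_i)+\mu_i(x_i-\alpha_iy_i)(x_i-\beta_iy_i)\big].
$$

For $w=(\sigma,u)$ with $\sigma\ge0$, the reformulation of [10] is

$$
(\mathrm{MIQCP}(w))\qquad \min\{\tau+c^Tx \mid x^TQx\le\tau,\ \ \sigma(x^TQx-\tau)+G_u(z)\le0,\ \ z\in\mathcal F\}.
$$

We abbreviate its relaxation bound to $b(w)=v(\overline{\mathrm{MIQCP}}(w))$.

**Theorem 1.** *For every such $w$, we have $v(\overline{\mathrm P})\le b(w)\le v(\mathrm{MIQCP}(w))=v(\mathrm P)$.*

**Proof.** Without its second constraint, the problem is the epigraph form of (P). On $\mathcal F$ that constraint follows from the first, because $G_u\le0$ there. ∎

Let $\Delta$ be the set of those $w$ for which the second constraint is convex, that is, for which $\sigma q+G_u$ is convex on $\mathbb R^{2n}$. The "best" QCCR is defined by

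$$
\text{(BQR)}\qquad \max\{b(w)\mid w\in\Delta\}.
$$

When $\sigma>0$, eliminating $\tau$ gives

$$
b(\sigma,u)=\min_X\ \max\{q,\ q+G_u/\sigma\}. \tag{1}
$$

We will use the convex-concave form of von Neumann's minimax theorem. The statement and the proof below are classical; see [4, Chapter VI].

**Lemma 1.** *Let $T\subset\mathbb R^k$ be nonempty, compact and convex. Let $K(z,t)$ be continuous on $X\times T$, convex in $z$ and concave in $t$. Put $p(z)=\max_{t\in T}K(z,t)$. Then $\min_XK(\cdot,t^*)=\min_Xp$ for some $t^*\in T$.*

**Proof.** Suppose first that $K$ is strictly concave in $t$. The maximizer $t(z)$ is then unique, and hence continuous in $z$ by compactness. Let $z^*$ minimize $p$. For $z\in X$, $0<s<1$ and $z_s=(1-s)z^*+sz$, convexity gives

$$
p(z^*)\le K(z_s,t(z_s))\le(1-s)p(z^*)+sK(z,t(z_s)).
$$

Thus $K(z,t(z_s))\ge p(z^*)$, and letting $s\to0$ gives $K(z,t(z^*))\ge p(z^*)$. Since $K\le p$, the point $t^*=t(z^*)$ has the required property. In general, apply this case to $K-\varepsilon\|t\|^2$, which converges uniformly to $K$ as $\varepsilon\downarrow0$, and take a cluster point of the resulting points $t^*$. ∎

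## 3. Finding the "best" reformulation

In this section we recover the SDP description of (BQR). Collect the constraints of $X$, other than $0\le y_i\le1$, in the form $\ell(z)\le0$, where

$$
\ell(z)=\big(Ax+By-d,\ \ x-\operatorname{diag}(\beta)y,\ \ \operatorname{diag}(\alpha)y-x\big).
$$

Consider the following problem in the variables $(\gamma,u,\nu)$:

$$
\text{(CP)}\qquad \max\{\gamma \mid q+G_u+\nu^T\ell-\gamma\ge0\ \text{on }\mathbb R^{2n},\ \ \mu\ge0,\ \nu\ge0\}.
$$

A quadratic polynomial is nonnegative everywhere exactly when its symmetric coefficient matrix with respect to $(x,y,1)$ is positive semidefinite. Here that matrix is affine in $(\gamma,u,\nu)$, so (CP) is an SDP. It is the SDP of [10, Theorem 2], whose variables are given by $\nu=(\pi,\eta,\zeta)$ and $\phi=-\pi^Td-\gamma$.

**Theorem 2.** *Under Assumption 1, $v(\mathrm{BQR})=v(\mathrm{CP})$. If $(\gamma^*,u^*,\nu^*)$ solves (CP), then $(1,u^*)$ solves (BQR).*

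**Proof.** Let $(\gamma,u,\nu)$ be feasible for (CP). A nonnegative quadratic polynomial is convex, so $(1,u)\in\Delta$. Since $\nu^T\ell\le0$ on $X$, (1) gives $b(1,u)\ge\gamma$. Both assertions therefore follow once we show that, for $w=(\sigma,u)\in\Delta$, every real $\gamma<b(w)$ is a feasible value of (CP).

There is an $S>0$ with $S\sigma\le1$ such that

$$
\max_{0\le s\le S}(q+sG_u)\ge\gamma\quad\text{on }X.
$$

If $\sigma>0$, take $S=1/\sigma$ and use (1). If $\sigma=0$, then $G_u>0$ on the compact set $\{z\in X\mid q(x)\le\gamma\}$, so any large $S$ will do. For $s\in[0,S]$, the function $q+sG_u=(1-s\sigma)q+s(\sigma q+G_u)$ is convex. Lemma 1 thus provides one $s\in[0,S]$ for which $F:=q+sG_u\ge\gamma$ on $X$.

Let $z^*$ minimize $F$ over the polytope $X$. By Farkas' lemma, $-\nabla F(z^*)$ is a nonnegative combination of the gradients of the active constraints. If $-y_i\le0$ or $y_i-1\le0$ is active, then $y_i^2-y_i$ has the same value and gradient at $z^*$ as that constraint function. Hence there are $\xi\ge0$ and $\nu\ge0$ such that the convex function

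$$
F+\sum_{i=1}^n\xi_i(y_i^2-y_i)+\nu^T\ell
$$

has zero gradient and value $F(z^*)$ at $z^*$. It is therefore at least $\gamma$ everywhere. This says that $\big(\gamma,(s\delta+\xi,s\lambda,s\mu),\nu\big)$ is feasible for (CP). ∎

## 4. Tightness of the QCCR bound

In this section we compare QCCR with the perspective reformulation. For $\rho$ in

$$
\Omega=\{\rho\in\mathbb R^n_+\mid Q-\operatorname{diag}(\rho)\succeq0\},
$$

that reformulation is

$$
(\mathrm{PR}(\rho))\qquad \min\Big\{p_\rho(z):=q(x)+\sum_{i=1}^n\rho_i\Big(\frac{x_i^2}{y_i}-x_i^2\Big)\ \Big|\ z\in\mathcal F\Big\},
$$

and the "best" one is defined by

$$
\text{(BPR)}\qquad \max\{v(\overline{\mathrm{PR}}(\rho))\mid\rho\in\Omega\}.
$$

**Theorem 3.** *Under Assumption 1, for every $\rho\in\Omega$ there is a $w\in\Delta$, with $\sigma=1$ and $\mu=0$, such that $b(w)=v(\overline{\mathrm{PR}}(\rho))$. Consequently $v(\mathrm{BQR})\ge v(\mathrm{BPR})$. In particular, if $w^*$ solves (BQR) and $\rho^*$ solves (BPR), then*

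$$
v(\overline{\mathrm{MIQCP}}(w^*))\ge v(\overline{\mathrm{PR}}(\rho^*)).
$$

**Proof.** For $t$ in the box $T=\prod_i[\alpha_i,\beta_i]$, define $u_t$ by $\delta_i=\rho_it_i^2$, $\lambda_i=2\rho_it_i$ and $\mu_i=0$. Put

$$
K(z,t)=q(x)+G_{u_t}(z)=q(x)+\sum_{i=1}^n\rho_i(1-y_i)(2t_ix_i-t_i^2y_i).
$$

The quadratic part of $K(\cdot,t)$ is $x^T(Q-\operatorname{diag}(\rho))x+\sum_i\rho_i(x_i-t_iy_i)^2\ge0$. Thus $K$ is convex in $z$, and $(1,u_t)\in\Delta$.

For each $z\in X$ there is an $r\in T$ with $x_i=r_iy_i$ for all $i$. Substituting gives $p_\rho(z)=q(x)+\sum_i\rho_iy_i(1-y_i)r_i^2\ge q(x)$ and

$$
K(z,t)=p_\rho(z)-\sum_{i=1}^n\rho_i\,y_i(1-y_i)\,(t_i-r_i)^2. \tag{2}
$$

So $K$ is concave in $t$, and $\max_{t\in T}K(z,t)=p_\rho(z)$. With $t^*$ from Lemma 1,

$$
\min_Xp_\rho=\min_XK(\cdot,t^*)\le\min_X\max\{q,K(\cdot,t^*)\}\le\min_Xp_\rho .
$$

By (1), this says that $b(1,u_{t^*})=v(\overline{\mathrm{PR}}(\rho))$. ∎

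Identity (2) also explains the ratios used in [9, 10]. If $z^*$ minimizes $p_\rho$ over $X$, then $K(z^*,t^*)\ge p_\rho(z^*)$. This forces $t_i^*=x_i^*/y_i^*$ whenever $\rho_i>0$ and $0<y_i^*<1$. When $y_i^*=0$, however, the choice $\delta_i=\lambda_i=0$ can fail. That choice is made explicitly in [9, Theorem 5], and through the convention $0/0=0$ in [10, (17) and Corollary 1].

**Example 1.** Take $n=1$, $q(x)=x^2-x$ and $X=\{(x,y)\mid 2y\le x\le3y,\ 0\le y\le1\}$, which has interior points. For $\rho=1$ and $x=ry$ with $r\in[2,3]$, we have $p_\rho=yr(r-1)\ge2y$. The unique minimizer is the origin, with value $0$. Every $p_\rho$ vanishes at the origin, so $\rho=1$ solves (BPR).

The choice $\delta=\lambda=\mu=0$ gives only the bound $\min_Xq=-1/4$, attained at $(1/2,1/4)$. In contrast, $t=2$ gives $K=(x-2y)^2+3x-4y\ge0$ on $X$, and so recovers the bound $0$.

A numerical example in [10] shows that the inequality in Theorem 3 can be strict. The next example shows this by hand.

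**Example 2.** Take $n=2$, $\alpha=(1,1)$, $\beta=(2,2)$, no further linear constraints, and

$$
q(x)=(x_1+2x_2)^2+3x_1-2x_2 .
$$

Testing $Q-\operatorname{diag}(\rho)$ on the vector $(2,-1)$ shows that $\Omega=\{0\}$. On $X$ we have $q\ge4x_2^2-2x_2\ge-1/4$, with equality at $x=y=(0,1/4)$. Hence $v(\mathrm{BPR})=-1/4$.

For $\delta=(-2,2)$, $\lambda=(-3,4)$ and $\mu=(1,0)$,

$$
q+G_u=2(x_1+x_2)^2+2(x_2-y_2)^2+2y_1+2(x_2-y_2).
$$

This function is convex, and it is nonnegative on $X$, so $v(\mathrm{BQR})\ge0$. The origin is feasible for (P), and Theorem 1 gives $v(\mathrm{BQR})=v(\mathrm P)=0>v(\mathrm{BPR})$.

## 5. Concluding remarks

We have derived the tightness theorem of Zheng and Jiang from identity (2) and one interchange of minimum and maximum. The same interchange, together with Farkas' lemma, gives their SDP description of the best reformulation. Both results hold whenever the continuous relaxation of (P) is feasible. The proof of Theorem 3 gives no closed formula for $t_i^*$ at coordinates with $y_i^*=0$, where Example 1 shows that the earlier formula can fail. For computation, any optimal solution of (CP) supplies parameters whose bound is at least as good.
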